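# The Price of Exactness in Hybrid Controlled Trials: A Sharp Power Curve for Converting Pooled Analyses into Randomization Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling external controls with a randomized trial increases power, but hidden bias can invalidate the pooled test. Randomization tests remain valid under any bias. We determine how much pooled power they can be guaranteed to retain at a fixed level $\alpha$, under Bernoulli or complete randomization with group proportions bounded away from zero. Any $p$-value calibrated by resampling treatment labels over the pooled sample can be converted into an exact test of the sharp null, with conditional power at least
$$\Phi\!\left(\frac{\sqrt\nu\,Z_k-z_\alpha}{\sqrt{1-\nu}}\right)-\varepsilon-\frac{C(\Delta+1)}{k}.$$
Here $\nu$ is the trial's share of the pooled information about a difference in means, and $Z_k$ is the smallest pooled $z$-score obtainable by changing $k$ treatment labels. The quantity $\Delta$ measures hidden bias and is at most twice the number of noncomparable external controls. The constant $C$ depends on $\varepsilon$ but not on the sample size, the outcome space or the analysis. The curve is optimal in an integrated sense, and $k$ must grow linearly with the number of biased controls. The conversion needs polynomially many evaluations of the pooled analysis if $k$ is fixed or the analysis uses a Lipschitz statistic. For comparable external controls and weak individual effects, a second, nonconstructive conversion attains the curve in expectation with the unmodified $z$-score.

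## 1. Introduction

A hybrid controlled trial supplements a randomized controlled trial (RCT) with external controls (ECs). If the ECs are comparable to the randomized controls, the two groups can be pooled. If they are not, pooling can produce false discoveries. Zhu, Yang and Wang (2025) address this difficulty with Fisher randomization tests (FRTs). Their statistic uses the ECs, but treatment is resampled only within the RCT, so the type I error rate is controlled under any bias.

The power of such tests is much less well understood. Their power theorem assumes that the distribution of the statistic is a shift of its reference distribution, and their evidence for partly biased ECs comes from simulation. In the other direction, Kopp-Schneider et al. (2020) show that strict error control removes the gain from borrowing when the trial admits a uniformly most powerful test, as it does for a one-sided normal mean. Trials with several endpoints, heterogeneous effects or distributional alternatives generally admit no such test.

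We therefore ask a model-free question. Suppose an analyst who trusts the ECs has a pooled analysis, of any complexity. How much of its power can an exact randomization test retain?

The answer depends on one design constant. With $n_1$ treated patients, $n_0$ randomized controls and $n_{\mathcal E}$ ECs, put
$$\nu=\frac{1/n_1+1/(n_0+n_{\mathcal E})}{1/n_1+1/n_0}.$$
Suppose that the pooled $z$-score is asymptotically $N(\zeta,1)$ and that the ECs are comparable. Suppose also that either the $z$-score is insensitive to any bounded number of labels or individual effects are weak. We show that an exact test then has limiting power at least
$$\Phi(\sqrt\nu\,\zeta-z_\alpha).\tag{1}$$

For a one-sided mean, (1) is the power of the RCT-only test. The classical impossibility result is thus the worst case among these problems. Elsewhere, (1) can substantially exceed the worst-case power of every RCT-only test. Under 1:1 randomization, $\nu>1/2$.

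The main theorem is a finite-sample inequality that holds for every realization of the outcomes and treatments. It also covers the situation that motivates selective borrowing, in which an unknown subset of the ECs is biased. If the pooled conclusion survives relabeling a constant multiple of that many patients, the same power curve applies. The test does not have to identify the biased ECs.

### 1.1 Related work

**Hybrid controlled trials** are reviewed by Zhu et al. (2026). The works closest to ours are Zhu, Yang and Wang (2025) and Kopp-Schneider et al. (2020). Kimura and Tamano (2026) obtain error control under a specified bound on the discrepancy between sources. Zhang et al. (2026) improve conditional randomization tests using external data that nearly satisfy the null. In our results, validity requires no restriction on the ECs.

**Testing with untrusted side information** is known to improve power in particular models, including multigroup normal models (Hoff, 2022), discrete distributions (Aliakbarpour et al., 2024) and the Gaussian sequence model (Kania et al., 2026). Optimal randomization tests against a specified alternative go back to Lehmann and Stein (1949); see also Katsevich and Ramdas (2022). These works do not give a guarantee for an arbitrary pooled analysis.

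**Noise stability** supplies the constant $\nu$. Borell (1985) proved that half-spaces maximize Gaussian noise stability. Discrete versions are due to Mossel, O'Donnell and Oleszkiewicz (2010), Mossel (2010) and Filmus et al. (2018). We prove the version we need by the inductive method of De, Mossel and Neeman (2016). Our construction also uses approachability (Blackwell, 1956; Hart and Mas-Colell, 2000) and the control of a weighted Markov operator by hypercontractivity, an idea going back to Nelson (1966). The score $Z_k$ is related to the fragility index (Walsh et al., 2014) and to inverse sensitivity (Asi and Duchi, 2020).

## 2. Randomization inference framework

### 2.1 Preliminaries

There are $n$ patients with records $O_i=(X_i,Y_i)$, where covariates and outcomes take values in arbitrary spaces. Let $S_i=1$ indicate membership in the RCT and $A_i=1$ indicate treatment, so that $A_i\le S_i$. Write $\mathbf O,\mathbf A,\mathbf S$ for the corresponding vectors. The sharp null $H_0$ states that $Y_i(1)=Y_i(0)$ for every RCT patient. It does not restrict the ECs.

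We consider two designs. Each has a *reference law* $\mathbb P^\circ$ for a pair of label vectors $(A^\circ,S^\circ)$, with $\mathbf O$ held fixed.

* **Design F (fixed sizes).** A uniformly random set of $n_1$ of the $n_{\mathcal R}=n_1+n_0$ RCT patients is treated. The reference law is uniform over partitions of the patients into groups of sizes $n_1,n_0,n_{\mathcal E}$. Records are listed in random order. Put $\pi=n_{\mathcal R}/n$ and $e=n_1/n_{\mathcal R}$.
* **Design I (independent labels).** RCT patients are treated independently with known probabilities $e(X_i)$. The analyst prespecifies a working sampling score $\pi(x)$. Under the reference law, patients are independent, $S_i^\circ\sim\mathrm{Bernoulli}\{\pi(X_i)\}$, and $A_i^\circ\mid S_i^\circ\sim\mathrm{Bernoulli}\{S_i^\circ e(X_i)\}$.

**Assumption 2.1.** Given covariates, sources and potential outcomes, treatment is assigned according to Design F or Design I. Both $\pi$ and $e$ lie in $[c_0,1-c_0]$ for some $c_0>0$.

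Define
$$\nu=\inf_x\frac{1-e(x)}{1-\pi(x)e(x)},\qquad \rho=\sqrt{1-\nu},\qquad G(z)=\Phi\!\left(\frac{\sqrt\nu\,z-z_\alpha}{\rho}\right),$$
where $z_u=\Phi^{-1}(1-u)$. In Design F this is the $\nu$ of the introduction. In both designs $0<\mathrm{Corr}(A_i^\circ,S_i^\circ)\le\rho$.

Label vectors $a$ and $s$ range over the supports of $A^\circ$ and $S^\circ$. Lipschitz constants refer to the Hamming distance $|a-a'|$. We use three operators:
$$Rh(s)=\mathbb E^\circ\{h(A^\circ,s)\mid S^\circ=s\},\quad Uh(a)=\mathbb E^\circ\{h(a,S^\circ)\mid A^\circ=a\},\quad K=UR.$$
Thus $R$ rerandomizes treatment within the trial, and $U$ resamples which controls are external. Dependence on $\mathbf O$ is suppressed.

### 2.2 Exact tests and pooled *p*-values

A test is a rejection probability $\psi(\mathbf O,a,s)\in[0,1]$. It is *exact at level $\alpha$* if $R\psi(s)\le\alpha$ for all $\mathbf O$ and $s$. Under $H_0$, such a test rejects with probability at most $\alpha$, whatever the ECs and the working score.

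A *pooled $p$-value* is a function $p(\mathbf O,a)\in[0,1]$ satisfying
$$\mathbb P^\circ\{p(A^\circ)\le u\}\le u\qquad\text{for all }\mathbf O\text{ and }u\in[0,1].$$
Every statistic $T(\mathbf O,a)$ gives one, namely $p(a)=\mathbb P^\circ\{T(A^\circ)\ge T(a)\}$. In Design F this is the permutation $p$-value comparing the treated patients with all controls. Write
$$Z(a)=\Phi^{-1}\{1-p(a)\},\qquad Z=Z(\mathbf A),\qquad Z_k=\min_{|a-\mathbf A|\le k}Z(a).$$

### 2.3 Measuring hidden bias

Let $\Delta=\Delta(\mathbf O,\mathbf A)$ be the smallest expected Hamming distance over couplings of the true law of $\mathbf S$ given $(\mathbf O,\mathbf A)$ with the reference law of $S^\circ$ given $A^\circ=\mathbf A$. We call the ECs *comparable* if $\Delta=0$.

In Design F, comparability holds when the control records are exchangeable given the treated records. In Design I, it holds for independent patients when $\pi$ is correct and $Y$ is independent of $S$ given $X$ and $A=0$.

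Suppose instead that $m$ ECs have arbitrary records. Assume that, given $\mathbf O$, $\mathbf A$ and the identity of these ECs, the source labels follow the reference law conditioned on these patients being external. Then $\Delta\le2m$, because this conditioning requires at most one flip or swap per patient. Errors in $\pi$ in Design I, and covariate shift in Design F, also contribute to $\Delta$.

## 3. Exact conversion of pooled analyses

### 3.1 The power guarantee

**Theorem 3.1.** Suppose Assumption 2.1 holds, and let $\alpha,\varepsilon\in(0,1)$. There is a constant $C=C(\alpha,\varepsilon,c_0)$ with the following property. For all integers $1\le k\le n$ and every pooled $p$-value, there is an exact level-$\alpha$ test $\psi$ such that, under every distribution of the data,
$$\mathbb E(\psi\mid\mathbf O,\mathbf A)\ \ge\ G(Z_k)-\varepsilon-\frac{C(\Delta+1)}k\qquad\text{almost surely}.\tag{2}$$

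The analyst chooses $k$ and need not know $\Delta$. If $N\sim N(\zeta,1)$, then $\mathbb EG(N)=\Phi(\sqrt\nu\zeta-z_\alpha)$. Letting $\varepsilon\to0$ slowly therefore gives (1) whenever $Z_k$ converges in law to $N(\zeta,1)$ and $(\mathbb E\Delta+1)/k\to0$. For example, if $Z-Z_k=O_P(k/\sqrt n)$, then $o(\sqrt n)$ arbitrary ECs do not affect the limiting guarantee.

### 3.2 Construction

We regard the desired conditional power as a target and make it Lipschitz:
$$w(a)=\min_{a'}\big[G\{Z(a')\}+|a-a'|/k\big].\tag{3}$$
Then $w$ is $1/k$-Lipschitz, $0\le w(a)\le G\{Z(a)\}$, and $w(\mathbf A)\ge G(Z_k)$.

The construction has two stages. The first repeatedly uses the accumulated shortfall from $w$ as the statistic of a smoothed FRT. This nearly meets the target outside a set of small reference probability. That set cannot be ignored, since an alternative may concentrate on it. The second stage covers it using a small fraction of the level.

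> **Algorithm 1: Exact conversion**
>
> **Input:** target $w$, level $\alpha$, tolerance $\varepsilon$, number of rounds $J$. Put $\Lambda=2/(\varepsilon^2\alpha)$ and $L_1=0$.
>
> **Stage 1.** For $t=1,\dots,J$, let
> $$\psi_t(a,s)=\operatorname{expit}\big[J\{L_t(a)-c_t(s)\}\big],$$
> where $c_t(s)$ solves $R\psi_t(s)=\alpha$, and set
> $$L_{t+1}=\frac1J\Big\{\sum_{j\le t}(w-U\psi_j)\Big\}_+.$$
>
> **Stage 2.** Let $W=1+\Lambda\min(1,L_{J+1}/\varepsilon)$ and $Qh=W\cdot Kh$. Set
> $$f=\sum_{j\ge0}2^{-j}Q^j1,\qquad \psi_*(a,s)=\min\Big\{1,\frac{\varepsilon\alpha f(a)}{Rf(s)}\Big\}.$$
>
> **Output:** $\psi=\min\{1,\ (1-\varepsilon)J^{-1}\sum_t\psi_t+\psi_*\}$.

The number of rounds depends only on $(\alpha,\varepsilon,c_0)$. Although the algorithm is written in terms of functions on an exponentially large set, it can be run without enumerating that set.

**Theorem 3.2.** In the setting of Theorem 3.1, count arithmetic operations, elementary functions, random draws and evaluations of the supplied functions as single steps. The constant $C$ can be chosen so that the following hold.

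(i) An exact test satisfying (2) can be carried out in $Cn^{C+k}$ steps, using $p$ as a black box.

(ii) Suppose $p=F\circ T$, where $T$ is $1$-Lipschitz in $a$ and $F:\mathbb R\to[0,1]$ is nonincreasing. Replace $Z_k$ in (2) by $\Phi^{-1}[1-F\{T(\mathbf A)-k\}]$. Then $Cn^C$ steps suffice for every $k\le n$.

### 3.3 Weak individual effects

Some modification of $Z$ is needed in (2), even when $\Delta=0$. Take constant $\pi$ and $e>\alpha$, and let $p(a)=\pi e$ if $a_1=1$ and $p(a)=1$ otherwise. Every exact test satisfies $\mathbb E^\circ(\psi\mid A_1^\circ=1)\le\alpha/e$, whereas $G(z_{\pi e})\to1$ as $\pi\to0$. In this example one patient carries all the evidence. When no patient is individually informative, the modification can be dropped.

Consider the following sampling models with comparable ECs. In Design F, records are independent given the labels, with density $f_1$ for treated patients and $f_0$ for all controls. In Design I, patients are independent, $\pi$ is correct, and $Y$ has conditional density $f_A(\cdot\mid X)$ given $(X,A,S)$. In either case, let $\ell_i$ be the value of $\log(f_1/f_0)$ at $O_i$.

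**Theorem 3.3.** Suppose Assumption 2.1 holds, and let $\alpha,\varepsilon\in(0,1)$. There is $\delta=\delta(\alpha,\varepsilon,c_0)>0$ with the following property. For every $n$ and every pooled $p$-value, one exact level-$\alpha$ test satisfies
$$\mathbb E\psi\ \ge\ \mathbb EG(Z)-\varepsilon-\mathbb P\Big(\max_i|\ell_i|>\delta\Big)$$
simultaneously under all these models.

The total signal is unrestricted, and the pooled analysis need not be stable. The test is obtained from the minimax theorem, and we do not claim an efficient algorithm for it.

### 3.4 Optimality

**Theorem 3.4.** Consider either design, with $\pi,e\in(0,1)$ constant and fixed as $n\to\infty$.

(i) Let $\widetilde G$ be nondecreasing with values in $[0,1]$, and let $k_n=o(\sqrt n)$. Suppose that for each $\varepsilon>0$ and all large $n$, every pooled $p$-value admits an exact level-$\alpha$ test with $\mathbb E(\psi\mid\mathbf O,\mathbf A)\ge\widetilde G(Z_{k_n})-\varepsilon$ whenever $\Delta=0$. Then
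$$\int_0^u\widetilde G(z_t)\,dt\le\int_0^uG(z_t)\,dt\qquad\text{for all }u\in(0,1).$$

(ii) For every $\zeta>0$, there are pooled $p$-values and models as in Theorem 3.3 such that $\max_i|\ell_i|\to0$, $Z\Rightarrow N(\zeta,1)$, and every exact level-$\alpha$ test has power at most $\Phi(\sqrt\nu\zeta-z_\alpha)+o(1)$.

(iii) Let $0<\gamma<\pi e$, and let $m\to\infty$ with $m\le(1-\pi)n$. There are pooled $p$-values and distributions satisfying $H_0$, with $m$ biased ECs, under which $Z_{\lfloor\gamma m\rfloor}\to\infty$.

By (i), no other universal curve promises more power when the limiting $p$-value has a nonincreasing density. By (ii), the factor $\sqrt\nu$ in (1) cannot be increased. By (iii), no exact test can guarantee power close to $G(Z_k)$ against $m$ arbitrary ECs unless $k$ is at least of order $m$.

## 4. Examples

Both examples use Design F with fixed $\pi$ and $e$. They are verified in Appendix A.6.

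**Many small effects.** Let $Y_i\sim N(\mu+A_i\tau,I_d)$, with $\mu$ and $\tau$ unknown. Assume that $d\to\infty$, $\sqrt d\log n/n\to0$, and
$$n\pi e(1-\pi e)\|\tau\|^2=\zeta\sqrt{2d}.$$
The table gives limiting worst-case power over $\mu$ and the direction of $\tau$. The last column uses $\alpha=0.025$, $\zeta=3.24$ and $\pi=e=1/2$. These are approximately the group proportions in the lung cancer analysis of Zhu, Yang and Wang (2025).

| Analysis | Valid under any bias | Limiting power | Value |
|---|---|---|---|
| Pooled chi-squared statistic | No | $\Phi(\zeta-z_\alpha)$ | 0.90 |
| Its conversion by Theorem 3.3 | Yes | at least $\Phi(\sqrt\nu\zeta-z_\alpha)$ | 0.75 |
| Any RCT-only test | Yes | at most $\Phi(\nu\zeta-z_\alpha)$ | 0.58 |

**A constant fraction of biased ECs.** Let there be $d=\lfloor2^{bn}\rfloor$ binary endpoints, where $\pi<b<1$. One unknown endpoint equals the treatment indicator, and the others are independent fair coins. Replace the records of $\lfloor\gamma n\rfloor$ ECs by arbitrary fixed values. Every RCT-only test has worst-case power at most $\alpha+o(1)$. For every $\varepsilon>0$ and all sufficiently small fixed $\gamma>0$, Theorem 3.1 gives an exact test with power at least $1-\varepsilon-o(1)$.

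## 5. Discussion

For stable analyses, or for weak individual effects, exact error control costs at most a factor $\sqrt\nu$ in the noncentrality of a pooled $z$-score. This cost does not grow with the complexity of the analysis. Hidden bias enters the guarantee through the number of labels that the pooled conclusion must withstand.

The results have several limitations. The constants from our proofs are very large, so Theorem 3.2 establishes polynomial complexity without providing a procedure ready for small trials. The tests concern the sharp null. When $\Delta$ is large relative to $k$, they remain valid but may be less powerful than an RCT-only test. Reserving part of $\alpha$ for an RCT-only test limits this loss. Adapting to $\Delta$ without splitting the level, and treating covariate-adaptive designs, remain open.

## References

Aliakbarpour, M., Indyk, P., Rubinfeld, R. and Silwal, S. (2024). Optimal algorithms for augmented testing of discrete distributions. *NeurIPS*.

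Asi, H. and Duchi, J. (2020). Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.

Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70.

De, A., Mossel, E. and Neeman, J. (2016). Majority is stablest: discrete and SoS. *Theory Comput.* 12.

Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6.

Diaconis, P. and Shahshahani, M. (1987). Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM J. Math. Anal.* 18.

Filmus, Y., Kindler, G., Mossel, E. and Wimmer, K. (2018). Invariance principle on the slice. *ACM Trans. Comput. Theory* 10.

Hart, S. and Mas-Colell, A. (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68.

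Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.

Hoff, P. (2022). Smaller *p*-values via indirect information. *J. Amer. Statist. Assoc.* 117.

Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kania, L., Chakraborty, A., Kennedy, E., Wasserman, L. and Balakrishnan, S. (2026). Optimal inference with black-box predictions. arXiv:2608.10155.

Katsevich, E. and Ramdas, A. (2022). On the power of conditional independence testing under model-X. *Electron. J. Statist.* 16.

Kimura, Y. and Tamano, S. (2026). Error-controlled borrowing from external data using Wasserstein ambiguity sets. arXiv:2602.20503.

Kopp-Schneider, A., Calderazzo, S. and Wiesenfarth, M. (2020). Power gains by using external information in clinical trials are typically not possible when requiring strict type I error control. *Biom. J.* 62.

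Lee, T.-Y. and Yau, H.-T. (1998). Logarithmic Sobolev inequality for some models of random walks. *Ann. Probab.* 26.

Lehmann, E. L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. *Ann. Math. Statist.* 20.

Mossel, E. (2010). Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.* 19.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171.

Nelson, E. (1966). A quartic interaction in two dimensions. In *Mathematical Theory of Elementary Particles*. MIT Press.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Salez, J. (2020). A sharp log-Sobolev inequality for the multislice. arXiv:2004.05833.

Walsh, M. et al. (2014). The statistical significance of randomized controlled trial results is frequently fragile: a case for a Fragility Index. *J. Clin. Epidemiol.* 67.

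Zhang, Y., Chen, Z. and Leng, C. (2026). CRT\*: Conditional randomization testing with heterogeneous external and unlabeled data. arXiv:2607.17859.

Zhu, K., Yang, S. and Wang, X. (2025). Enhancing statistical validity and power in hybrid controlled trials: a randomization inference approach with conformal selective borrowing. *ICML*. arXiv:2410.11713.

Zhu, K., Izem, R., Yang, P. et al. (2026). Externally controlled trials: a review of design and borrowing through a causal lens. arXiv:2605.03282.

## A. Proofs

Until the last step of Section A.4, $\mathbf O$ is fixed and norms are taken under $\mathbb P^\circ$. Assumption 2.1 gives $c_0^2\le\rho^2\le1-c_0$, so constants can be chosen uniformly in $\rho$.

### A.1 Three lemmas

**Lemma A.1.** There are constants $r>2$, $\theta<1$ and $C_0$, depending only on $c_0$, such that the following hold.

(a) The laws of $S^\circ$ given $A^\circ=a$ and given $A^\circ=a'$ can be coupled within distance $|a-a'|$ almost surely. The same holds with the roles of $A^\circ$ and $S^\circ$ exchanged.

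(b) $\|Kh\|_r\le\|h\|_2$ for all $h$.

(c) If $n\ge C_0$ and $j_0=\lceil C_0\log n\rceil$, then $\|K^{j_0}h\|_\infty\le2\|h\|_2$.

(d) If $n\ge C_0$, $h>0$ and $\log h$ is $l$-Lipschitz with $l\le1$, then $\log Kh$ is $\theta l$-Lipschitz.

*Proof.* (a) In Design I, the two resampling steps are $a\mapsto a\vee\xi$ and $s\mapsto s\wedge\xi'$. Here $\xi$ and $\xi'$ have independent Bernoulli coordinates with means $\pi_i(1-e_i)/(1-\pi_ie_i)$ and $e_i$, where $\pi_i=\pi(X_i)$ and $e_i=e(X_i)$. Use common $\xi$ and $\xi'$. In Design F, take a permutation that maps one vector to the other and moves only the coordinates where they differ. Apply it to the resampled vector.

(b) and (c), Design I. The operator $K$ retains coordinate $i$ with probability $\rho_i^2=e_i(1-\pi_i)/(1-\pi_ie_i)\le\rho^2$ and otherwise redraws it from its marginal. Hence $K=T_{\rho^2}K'$, where $T_{\rho^2}$ retains each coordinate with probability $\rho^2$ and $K'$ is an $L^2$ contraction.

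The General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10) states that $\|T_th\|_r\le\|h\|_2$ on a product space whose coordinate atoms have probability at least $\lambda$, provided $t\le(r-1)^{-1/2}\lambda^{1/2-1/r}$. Here $\lambda\ge c_0^2$, so (b) holds for $r$ close to $2$. The squared $L^2$ norm of the density of $K^j(a,\cdot)$ is at most $(1+\rho^{4j}/c_0^2)^n$. Cauchy–Schwarz gives (c).

(b) and (c), Design F. Let $H_t$ be the semigroup that applies each transposition at rate $1/n$. Its eigenspaces are $V_j$, for $0\le j\le\min(n_1,n-n_1)$, with eigenvalues $\exp\{-tj(n-j+1)/n\}$ (Diaconis and Shahshahani, 1987). The space $V_j$ has dimension at most $\binom nj$ and is spanned by the coordinate permutations of $\chi_j(a)=\prod_{i\le j}(a_{2i-1}-a_{2i})$. By antisymmetry within pairs,
$$R\chi_j=\frac{(n_1)_j}{(n_{\mathcal R})_j}\chi_j,\qquad U\chi_j=\frac{(n_{\mathcal E})_j}{(n-n_1)_j}\chi_j,$$
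where $(x)_j$ is a falling factorial. Thus $K$ acts on $V_j$ by a scalar in $[0,\rho^{2j}]$. With $t=\log(1/\rho^2)$, it follows that $K=H_tK'$ for an $L^2$ contraction $K'$.

Lee and Yau (1998, Theorem 5; see Salez, 2020, Theorem 3) prove $\mathrm{Ent}(h^2)\le\kappa\,\mathcal D(h,h)$ for the Dirichlet form $\mathcal D$ of $H_t$, with
$$\kappa=\frac2{\log2}\log\frac{n^2}{n_1(n-n_1)}.$$
This constant is bounded in terms of $c_0$. By Diaconis and Saloff-Coste (1996, Theorem 3.5), $\|H_th\|_r\le\|h\|_2$ when $r-1\le\exp(4t/\kappa)$, proving (b). By transitivity, the squared $L^2$ norm of the density of $K^j(a,\cdot)$ equals $\operatorname{tr}K^{2j}\le(1+\rho^{4j})^n$, proving (c).

(d) It suffices to consider neighbors $a,a'$, at distance $d_0=1$ in Design I or $d_0=2$ in Design F. We construct $B\sim K(a,\cdot)$, $B'\sim K(a',\cdot)$ and an event $E$ with three properties:

* $|B-B'|\le d_0$ always, and $B=B'$ on $E$;
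* $\mathbb P(E)\ge c$, where $c>0$ depends only on $c_0$;
* the law of $B$ given $E$ can be coupled with the law of $B$ within distance $6$.

In Design I, use common $\xi,\xi'$ and take $E=\{\xi_i=1\}$, where $a_i\ne a_i'$.

In Design F, suppose $a'$ is obtained by exchanging $a_i=1$ and $a_j=0$. Obtain $B'$ from $B$ by the same exchange and take $E=\{B_i=B_j=1\}$. Its probability is $\{n_0/(n-n_1)\}(n_1)_2/(n_{\mathcal R})_2$. The conditional law is reached by at most three transpositions:

1. If $j$ is external in the intermediate source vector, exchange it with a uniformly chosen trial member untreated under $a$, in both that vector and $B$.
2. If $B_i=0$, exchange $i$ with a uniformly chosen member of $B$.
3. If $B_j=0$, exchange $j$ with a uniformly chosen member of $B$ other than $i$.

In both designs, $\lambda=\mathbb E\{h(B)1_E\}/\mathbb Eh(B)\ge c\exp(-6)$. By convexity,
$$\frac{Kh(a')}{Kh(a)}\ge\lambda+(1-\lambda)\exp(-d_0l)\ge\exp\{-(1-\lambda)d_0l\}.$$
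Exchanging $a$ and $a'$ proves (d) with $\theta=1-c\exp(-6)$. ∎

Put $\beta=1/2-1/r>0$. Let $N',N''$ be independent standard normal variables, let $N=\rho N'+\sqrt\nu N''$, and define
$$\Gamma_\rho(u,v)=\mathbb P(N\ge z_u,\ N'\ge z_v).$$
For Design I, the next lemma is a case of Mossel (2010, Theorem 1.14 and Proposition 1.15). We give one proof for both designs.

**Lemma A.2.** For every $\eta>0$ there is $\delta=\delta(\eta,c_0)>0$ such that
$$\mathbb E^\circ\{g(A^\circ)h(S^\circ)\}\le\Gamma_\rho(\mathbb E^\circ g,\mathbb E^\circ h)+\eta$$
whenever $g$ and $h$ take values in $[0,1]$ and $g$ is $\delta$-Lipschitz.

*Proof.* We may assume $\eta<1$. Put $b=\eta/10$. Truncating $g$ and $h$ to $[b,1-b]$ changes the two sides by at most $4b$ in total, because $\Gamma_\rho$ is $1$-Lipschitz in each argument. Choose $\rho'\in(\rho,1)$ with $\|\Gamma_{\rho'}-\Gamma_\rho\|_\infty\le b$ and with $\rho'-\rho$ depending only on $b$ and $c_0$. Write $\Gamma=\Gamma_{\rho'}$.

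If $D$ is the bivariate normal density with correlation $\rho'$ at $(z_u,z_v)$, differentiation gives
$$\Gamma_{uu}=-\frac{\rho'D}{\phi(z_u)^2},\qquad\Gamma_{uv}=\frac D{\phi(z_u)\phi(z_v)},\qquad\Gamma_{vv}=-\frac{\rho'D}{\phi(z_v)^2}.\tag{4}$$
On $[b,1-b]^2$, there is a constant $M$ that bounds all derivatives of order at most three and satisfies $\Gamma_{vv}\le-1/M$.

Reveal the pairs $(A_i^\circ,S_i^\circ)$ in order. Let $u_i$ and $v_i$ be the conditional means of $g$ and $h$ after $i$ steps. Given the past, their increments $\xi_1$ and $\xi_2$ are multiples of the centered $A_i^\circ$ and $S_i^\circ$, respectively. A flip or swap coupling gives $|\xi_1|\le2\delta$.

Call a step *regular* if, given the past, the correlation of $A_i^\circ$ and $S_i^\circ$ lies in $[0,\rho']$ and the mean of $S_i^\circ$ lies in $[c_0/2,1-c_0/2]$. At a regular step, let $\sigma_1,\sigma_2$ be the conditional standard deviations of the increments. Let $I$ be the conditional expected increment of $\Gamma(u_i,v_i)$. Taylor's formula with second-order remainder gives
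$$I\le M\sigma_1\sigma_2-\sigma_2^2/(2M).$$
Thus $I\le0$ if $\sigma_2\ge2M^2\sigma_1$. Otherwise $|\xi_2|\le\sigma_2\sqrt{2/c_0}=O(\delta)$, and we expand to third order. The quadratic term is nonpositive by (4) and $|\mathbb E\xi_1\xi_2|\le\rho'\sigma_1\sigma_2$. The remainder is at most $M'\delta\sigma_1^2$ for a constant $M'$. The sum of the expected values of $\sigma_1^2$ is at most $1$. Hence, for a stopping time $t$ up to which all steps are regular,
$$\mathbb E^\circ(u_tv_t)\le\mathbb E^\circ\Gamma(u_t,v_t)\le\Gamma(u_0,v_0)+M'\delta.\tag{5}$$

In Design I, every step is regular and we take $t=n$.

In Design F, a step is regular if the three group proportions among unrevealed patients are within some $\gamma=\gamma(b,c_0)>0$ of their initial values. These proportions are martingales, with variances at most $1/j$ when $j$ patients remain. Take $j=\lceil3/(b\gamma^2)\rceil$. Stop when a proportion deviates by more than $\gamma$ or at most $j$ patients remain. By the maximal inequality, the first event has probability at most $b$. Otherwise $|g-u_t|\le j\delta$. Therefore
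$$\mathbb E^\circ(gh)\le\mathbb E^\circ(u_tv_t)+b+j\delta.$$

In both designs, (5) bounds the total error by $6b+(M'+j)\delta$. This is at most $\eta$ for small $\delta$. ∎

The next lemma shows that the curve $G$ can be attained on average against any sufficiently smooth weight.

**Lemma A.3.** For every $\eta>0$ there are $M\ge1$ and $\delta>0$, depending only on $(\eta,\alpha,c_0)$, with the following property. If $L\ge0$, $\mathbb E^\circ L\le1$ and $\min(L,M)$ is $\delta$-Lipschitz, then some test with $R\psi\equiv\alpha$ satisfies
$$\mathbb E^\circ\{L(A^\circ)\psi\}\ge\mathbb E^\circ[L(A^\circ)G\{Z(A^\circ)\}]-\eta.$$

*Proof.* The event $\{N''\ge z_\alpha\}$ is independent of $N'$ and has conditional probability $G(N)$ given $N$. Splitting on this event gives
$$\Gamma_\rho(u,v)\le\alpha v+\int_0^u\{1-G(z_t)\}\,dt.$$
The integrand is increasing. If a set $E$ of assignments has reference probability $u$, then $\mathbb P^\circ(E\cap\{p\le t\})\le\min(t,u)$. Writing $\bar G=1-G\{Z(A^\circ)\}$, we obtain
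$$\Gamma_\rho\{\mathbb P^\circ(E),v\}-\alpha v\le\mathbb E^\circ(1_E\bar G).\tag{6}$$

For each $s$, let $\psi$ reject when $L(a)>c(s)$, randomizing at equality so that $R\psi(s)=\alpha$. Here $c(s)\ge0$. Then $\mathbb E^\circ(L\psi)=\mathbb E^\circ\{\alpha c+(L-c)_+\}$, and so
$$\mathbb E^\circ\{L(1-\psi)\}=\int_0^\infty I(t)\,dt,\qquad I(t)=\mathbb P^\circ(L>t,c>t)-\alpha\mathbb P^\circ(c>t).$$

For $t>M$, the set $E=\{L>t\}$ has probability at most $1/M$. By Hölder's inequality and Lemma A.1(b),
$$I(t)\le\mathbb E^\circ(R1_E-\alpha)_+\le\frac{\mathbb E^\circ(R1_E)^2}\alpha=\frac{\langle1_E,K1_E\rangle}\alpha\le\frac{\mathbb P^\circ(E)^{1+\beta}}\alpha.$$
Thus $\int_M^\infty I\le M^{-\beta}/\alpha$. Choose $M$ so that this is at most $\gamma=\eta/3$.

For $t\le M$, let $g$ be $1+(L-t)/\gamma$ truncated to $[0,1]$. It is $\delta/\gamma$-Lipschitz and satisfies $1\{L>t\}\le g\le1\{L>t-\gamma\}$. For small $\delta$, Lemma A.2 with $h=1\{c>t\}$, followed by (6), gives
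$$I(t)\le\mathbb E^\circ(1\{L>t-\gamma\}\bar G)+\gamma/M.$$
Hence $\int_0^MI\le\mathbb E^\circ(L\bar G)+2\gamma$. Adding the two bounds proves the lemma. ∎

### A.2 Proof of Theorem 3.1

We prove (2) with $2\varepsilon$ in place of $\varepsilon$, which is equivalent after rescaling. We use only that $w$ is $1/k$-Lipschitz and $0\le w\le G\circ Z$, until the last step. We may assume that $k$, and hence $n$, exceeds any constant depending on $(\alpha,\varepsilon,c_0)$, since (2) is trivial for $k\le C$. Choose $J\ge2$ such that
$$\Lambda\{5/(J\varepsilon^2)\}^\beta\le1/2.\tag{7}$$

*Step 1: smoothness in Stage 1.* Each $L_t$ takes values in $[0,1]$. The equation defining $c_t(s)$ has a unique solution, by continuity and strict monotonicity.

Suppose $L_t$ is $l$-Lipschitz. By Lemma A.1(a), its conditional laws given $s$ and $s'$ can be coupled within $l|s-s'|$. Monotonicity then shows that $c_t$ is $l$-Lipschitz. Therefore $\psi_t$ is $Jl/4$-Lipschitz in each argument, and $U\psi_t$ is $Jl/2$-Lipschitz, again by Lemma A.1(a). By induction, $L_{t+1}$ is $J^t/k$-Lipschitz.

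*Step 2: the shortfall is small on average.* For large $k$, Lemma A.3 applies to every $L_t$ with $\eta=1/J$. Let $\psi'$ be the test it provides. Since $R\psi'=R\psi_t=\alpha$,
$$\mathbb E^\circ\{L_t(\psi'-\psi_t)\}=\mathbb E^\circ\{(L_t-c_t)(\psi'-\psi_t)\}\le\sup_{x\ge0}x\operatorname{expit}(-Jx)\le1/J.$$
It follows that $\mathbb E^\circ\{L_t(w-U\psi_t)\}\le2/J$.

Using $(x+y)_+^2\le(x_++y)^2$ and $|w-U\psi_t|\le1$, we obtain
$$\|L_{t+1}\|_2^2\le\|L_t\|_2^2+\frac2J\mathbb E^\circ\{L_t(w-U\psi_t)\}+\frac1{J^2}\le\|L_t\|_2^2+\frac5{J^2}.$$
With $\bar\psi=J^{-1}\sum_t\psi_t$, this gives
$$L_{J+1}=(w-U\bar\psi)_+,\qquad\|L_{J+1}\|_2^2\le5/J.\tag{8}$$

*Step 3: Stage 2 covers the remaining assignments.* Let $V=\min(1,L_{J+1}/\varepsilon)$. Since $0\le V\le1$ and $1/\beta>2$, we have $\|V\|_{1/\beta}\le(\mathbb E^\circ V^2)^\beta$. Hölder's inequality, Lemma A.1(b), (7) and (8) yield
$$\|Qh\|_2\le\|Kh\|_2+\Lambda\|V\|_{1/\beta}\|Kh\|_r\le\tfrac32\|h\|_2.\tag{9}$$
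The series defining $f$ therefore converges at every point of the finite label space, and $f=1+\frac12WKf$.

If $V(a)=1$, this identity gives $Kf(a)/f(a)\le2/\Lambda$. Since $1-\min(1,x)\le1/x$ for $x>0$,
$$1-U\psi_*(a)\le\frac{Kf(a)}{\varepsilon\alpha f(a)}\le\varepsilon.$$
If $V(a)<1$, then $U\bar\psi(a)>w(a)-\varepsilon$ by (8). In both cases,
$$U\psi(a)\ge w(a)-2\varepsilon.\tag{10}$$
Moreover, $R\bar\psi=\alpha$ and $R\psi_*\le\varepsilon\alpha$. Hence $R\psi\le\alpha$, and the test is exact.

*Step 4: hidden bias.* Since $W\ge1$, the function $\log W$ is $l_0$-Lipschitz with $l_0=\Lambda J^J/(\varepsilon k)$. Take $k$ large enough that $l=l_0/(1-\theta)\le1$.

The partial sums of $f$ satisfy $f_0=1$ and $f_{j+1}=1+\frac12WKf_j$. The map $x\mapsto\log\{1+\exp(x)\}$ is $1$-Lipschitz. By Lemma A.1(d), if $\log f_j$ is $l$-Lipschitz, then $\log f_{j+1}$ has Lipschitz constant at most $l_0+\theta l=l$. Thus $\log f$ is $l$-Lipschitz. By Lemma A.1(a), so is $\log Rf$, and consequently $\psi_*$ is $l$-Lipschitz in $s$.

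Together with Step 1, this shows that $\psi$ is $C/k$-Lipschitz in $s$. The definition of $\Delta$ and (10) give
$$\mathbb E(\psi\mid\mathbf O,\mathbf A)\ge U\psi(\mathbf A)-C\Delta/k\ge w(\mathbf A)-2\varepsilon-C\Delta/k.$$
Finally, $w(\mathbf A)\ge G(Z_k)$. ∎

### A.3 Proof of Theorem 3.2

First count an evaluation of $w$ as one step. Call a function *tractable* if, at every input and for every $\eta\in(0,1)$, it can be estimated within $\eta$, with probability at least $1-\eta$, in time polynomial in $n/\eta$. The polynomial may depend on $(\alpha,\varepsilon,c_0)$.

By Hoeffding's inequality and a union bound, applying $U$ or $R$ to a polynomially bounded tractable function preserves tractability. The threshold $c_t(s)$ lies in an interval of length one starting at $-\operatorname{logit}(\alpha)/J$. On this interval, the absolute derivative of its defining equation is bounded above and below by positive constants. A grid search therefore shows that $c_t$ is tractable whenever $L_t$ is. Since $J$ is constant, all the $\psi_t$ and $W$ are tractable.

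For Stage 2, Lemma A.1(c) and (9) give, for $j\ge j_0$,
$$\|Q^j1\|_\infty\le(1+\Lambda)^{j_0}\|K^{j_0}Q^{j-j_0}1\|_\infty\le2(1+\Lambda)^{j_0}(3/2)^{j-j_0}.$$
Thus $f$ is polynomially bounded, and its series can be truncated after $O\{\log(n/\eta)\}$ terms with error at most $\eta/2$. Each retained term has the representation
$$Q^j1(a)=\mathbb E\prod_{i<j}W(B_i),$$
where $(B_i)$ is the Markov chain with kernel $K$ started at $B_0=a$. The product and its derivatives in the factors are bounded by $(1+\Lambda)^j$, which is polynomial in $n/\eta$. Simulating paths shows that $f$ is tractable. Since $Rf\ge1$, both $\psi_*$ and $\psi$ are tractable.

Compute an estimate $\widehat\psi\in[0,1]$ with $\eta=\varepsilon\alpha/4$, and reject with probability $\alpha\widehat\psi/(\alpha+2\eta)$. At every input, $|\mathbb E\widehat\psi-\psi|\le2\eta$. The implemented test is therefore exact at level $\alpha$, and it loses at most $2\eta+2\eta/\alpha\le\varepsilon$ in power. Rescale $\varepsilon$.

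For (i), only the at most $(n+1)^k\le3n^k$ assignments within distance $k$ are needed in (3). For (ii), put $g=G\circ\Phi^{-1}\circ(1-F)$ and use the target
$$w(a)=\min_{j=0,\dots,k}\big[g\{T(a)-j\}+j/k\big].$$
Terms with $j>k$ exceed $1$ and would not change the minimum. Since $g$ is nondecreasing and $T$ is $1$-Lipschitz, shifting $j$ by $|a-a'|$ shows that $w$ is $1/k$-Lipschitz. Also $g(T-k)\le w\le G\circ Z$, so the proof of Theorem 3.1 applies. Evaluating this target takes $O(k)$ steps. ∎

### A.4 Proof of Theorem 3.3

Let $\mathcal L$ be the polytope of functions $L\ge0$ with $\mathbb E^\circ L=1$ and $L(a)\le\exp(\delta|a-a'|)L(a')$ for all $a,a'$. For $L\in\mathcal L$, the function $\min(L,M)$ is $M\delta$-Lipschitz. For small $\delta$, Lemma A.3 therefore gives
$$\min_{L\in\mathcal L}\ \max_{\psi:\,R\psi\le\alpha}\ \mathbb E^\circ\{L(\psi-G\circ Z)\}\ge-\varepsilon.$$
Both sets are polytopes and the objective is affine in each argument. By the minimax theorem, one exact test satisfies the inequality for all $L\in\mathcal L$. Choose the one of least Euclidean norm, which depends measurably on $\mathbf O$.

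Under either sampling model, Bayes' rule shows that the law of $(\mathbf A,\mathbf S)$ given $\mathbf O$ has density $L(a)\propto\exp(\sum_ia_i\ell_i)$ with respect to $\mathbb P^\circ$ whenever all $\ell_i$ are finite. If $\max_i|\ell_i|\le\delta$, then $L\in\mathcal L$. Averaging over $\mathbf O$ proves the theorem. ∎

### A.5 Proof of Theorem 3.4

Put $q=\pi e$. We use the criterion of Hoeffding (1952). If a statistic evaluated at two independent reference draws converges jointly to two independent standard normals, then its reference distribution function converges uniformly in probability to $\Phi$. This follows by computing the first two moments of that distribution function.

(i) Let the $Y_i$ be independent random signs, independent of labels drawn from $\mathbb P^\circ$. Then $\Delta=0$. Define
$$T(a)=\frac{\sum_iY_i(a_i-q)}{\sqrt{nq(1-q)}},\qquad T'(s)=\frac{\sum_iY_i(s_i-\pi)}{\sqrt{n\pi(1-\pi)}},$$
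and let $p$ be the pooled $p$-value of $T$. Conditioning on the labels and applying the central limit theorem gives $\{T(\mathbf A),T'(\mathbf S)\}\Rightarrow(N,N')$. It also verifies Hoeffding's criterion. One label changes $T$ by $O(n^{-1/2})$, so $Z_{k_n}-T(\mathbf A)\to0$ in probability.

Choose $x$ with $\rho x+\sqrt\nu z_\alpha=z_u$. Every exact test satisfies
$$\mathbb E(\psi1\{T\ge z_u\})\le\alpha\mathbb P(T'\ge x)+\mathbb P(T\ge z_u,\ T'<x).$$
On $\{N'\ge x\}$, the event $N''\ge z_\alpha$ implies $N\ge z_u$. On $\{N'<x\}$, the reverse implication holds. The right side therefore converges to
$$\mathbb P(N\ge z_u,\ N''\ge z_\alpha)=\int_0^uG(z_t)\,dt.$$
Because $\widetilde G$ has at most countably many discontinuities, the lower limit of the left side is at least $\int_0^u\widetilde G(z_t)\,dt-\varepsilon$. Let $\varepsilon\downarrow0$.

(ii) Keep this $p$-value, and let the signs have mean $A_i\tau$, where $\tau=\zeta/\sqrt{nq(1-q)}$. Then $\max_i|\ell_i|\to0$ and $T(\mathbf A)\Rightarrow N(\zeta,1)$. This model is contiguous to the one in (i), so $Z\Rightarrow N(\zeta,1)$.

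Compare it with the sharp null under which all RCT outcomes have mean $e\tau$ and EC outcomes have mean zero. The log likelihood ratio is
$$\sum_iS_i\log\frac{1+A_i\tau Y_i}{1+e\tau Y_i}.$$
Since $n\pi e(1-e)\tau^2=\nu\zeta^2$, it converges under that null to $N(-\nu\zeta^2/2,\nu\zeta^2)$. The Neyman–Pearson lemma and Le Cam's third lemma give the stated bound.

(iii) Give $m$ ECs the outcome $1$. Give every other patient the outcome $0$ under either treatment, with labels drawn from the reference law conditioned on those $m$ patients being external. Then $H_0$ holds. Let
$$p(a)=\mathbb P^\circ\Big(\sum_iY_iA_i^\circ\le\sum_iY_ia_i\Big).$$
The reference sum has mean $qm$ and variance at most $m$. Within distance $\gamma m$ of $\mathbf A$, we have $\sum_iY_ia_i\le\gamma m$. Chebyshev's inequality gives $p(a)\le1/\{(q-\gamma)^2m\}\to0$ throughout this ball. ∎

### A.6 Verification of the examples

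*Many small effects.* Let $v(a)$ be the centered vector $a$, scaled to unit length, and put
$$T(a)=\frac{\|\sum_iv_i(a)Y_i\|^2-d}{\sqrt{2d}}.$$
At $\mathbf A$, the squared norm is noncentral $\chi_d^2$ with noncentrality $\zeta\sqrt{2d}$. Hence $T(\mathbf A)\Rightarrow N(\zeta,1)$.

At two independent reference draws, the corresponding Gaussian vectors have correlation $O_P(n^{-1/2})$ and means of norm $O_P(\|\tau\|)=o_P(1)$. Hoeffding's criterion applies, so $Z\Rightarrow N(\zeta,1)$. Also $\max_i|\ell_i|=O_P(\|\tau\|\sqrt{\log n})=o_P(1)$. These laws do not depend on $\mu$ or the direction of $\tau$. This gives the first row of the table, and Theorem 3.3, with $\varepsilon\to0$ slowly, gives the second.

The third row follows from the usual mixture argument (Ingster and Suslina, 2003). Give the coordinates of $\tau$ independent random signs and equal magnitudes, and set $\mu=-e\tau$. Against the null $N(0,I_d)$, the RCT log likelihood ratio is
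$$\sum_{j\le d}\{\log\cosh(xN_j)-x^2/2\},\qquad x^2=\nu\zeta\sqrt{2/d},$$
where the $N_j$ are independent standard normals under the null. It converges to $N(-\nu^2\zeta^2/2,\nu^2\zeta^2)$. The Neyman–Pearson bound applies as in the proof of Theorem 3.4(ii).

*A constant fraction of biased ECs.* Mix uniformly over the affected endpoint. The $\chi^2$ divergence of the RCT data from the null of fair coins is $(2^{n_{\mathcal R}}-1)/d\to0$. This proves the RCT-only bound.

For the pooled analysis, let $-T(a)$ be the smallest Hamming distance from $a$ to an outcome column. Put $m=\lfloor\gamma n\rfloor$ and $k=\lfloor\gamma'n\rfloor$, where $\gamma\le\gamma'$. Within distance $k$ of $\mathbf A$, we have $T\ge-(m+k)$. A union bound over the columns gives
$$\mathbb E\max_{|a-\mathbf A|\le k}p(a)\le\Big\{\sum_{j\le m+k}\binom nj\Big\}\Big\{\binom n{n_1}^{-1}+d\,2^{-(n-m)}\Big\}.$$
For small fixed $\gamma'$, this tends to zero. Thus $Z_k\to\infty$ in probability. Since $\Delta\le2m$, Theorem 3.1 with tolerance $\varepsilon/2$ gives power at least $1-\varepsilon/2-2C\gamma/\gamma'-o(1)$. Taking $\gamma\le\varepsilon\gamma'/(4C)$ completes the verification. ∎
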